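# Distributed Linear Parameter Estimation: Centralized Efficiency at the Speed of Flooding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that exchange short messages over a random network can estimate a linear model with the asymptotic covariance of a fusion center, even when the noise covariances are unknown. This paper determines how long that takes. Let $T$ be the flooding time, the time a single message needs to cross the network when every agent repeats it. For every network with independently failing links, we construct an estimator whose error covariance, at each agent and each time $t$ and outside an event of small probability, is at most that of the best linear centralized estimator at time $t-D$. Up to logarithmic factors, $D$ is $T$ plus the kurtosis of the noise. It involves no spectral gap, condition number or parameter dimension. Conversely, on every undirected network of this kind and for every Gaussian sensing model, a lag of order $T$ is unavoidable even with unlimited messages. The main step is a protocol that computes a nearly unweighted sum of the agents' inputs in nearly the time needed to broadcast one of them.

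## 1. Introduction

### 1.1. Background and Motivation

Kar, Moura and Poor [1], extending [2], showed that distributed linear estimation can be asymptotically efficient with very little prior information. Each agent knows only its own observation matrix, learns its noise covariance, and sends one matrix and one vector per time slot over a random graph. Their conclusion is the same for all networks that are connected on average, so it does not say when a given network becomes efficient. A criterion that does is the *deficiency* [3], the number $D$ of sampling periods by which the agents trail the centralized estimator. With deficiency $D$, relative efficiency $1-\varepsilon$ is reached at time $D/\varepsilon$.

Information cannot travel faster than a flood, which suggests the flooding time $T$ as the benchmark for $D$. Unlimited messages attain it up to a logarithmic factor. With short messages, each of the three established approaches can miss it by a power of the number $N$ of agents.

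- *Averaging.* Consensus and gossip schemes [4, 5], their accelerated versions [6], and the estimators built on them [1, 2, 7, 8] are governed by spectral or mixing properties of the network. Mixing can be far slower than flooding.
- *Routing.* Sufficient statistics can be added along a spanning tree, which settles the question for static networks; see, for example, [9]. In a random network, every fixed route may be slow although some route is nearly always open.
- *Sketching.* Mosk-Aoyama and Shah [10] approximate a sum of positive terms to relative error $\varepsilon$ with about $\varepsilon^{-2}$ floods. An average of $N$ observations must be resolved to order $N^{-1/2}$, which takes about $N$ floods.

We prove that the benchmark is attainable, up to logarithmic factors, on *every* network with independent links. The messages have the size used in [1], plus three agent indices, and the agents are equally ignorant of the global sensing model. To our knowledge, no earlier scheme has this guarantee. The link probabilities are either given, as in optimized gossip [5], or learned during an initial period of polynomial length.

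The starting point is that efficiency does not require average consensus. If each agent's statistics enter the sum with a weight in $[1-\varepsilon,1+\varepsilon]$ that is independent of the data, the covariance grows by a factor $1+O(\varepsilon^2)$, whatever $N$ is. We can therefore let messages be copied without acknowledgment, provided the number of counted copies is predictable. This is the difficulty, since a flood cannot observe its own size and its mean size may be dominated by rare events. We show that every network contains restricted floods of any prescribed size with light tails. We then use congestion prices to run many such floods at once, halving the number of partial sums at each stage. The martingale treatment of floods is related to Aldous's work on increasing set-valued processes [11] and uses the inequality of [12, 13]. The use of prices to enforce capacities is standard in network optimization [14].

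Section 2 gives the model and the estimator, and Section 3 states the results. Section 4 collects general concentration results. Section 5 constructs the floods and the prices, Section 6 proves the theorems, and Section 7 concludes.

### 1.2. Notation

The agents form the set $V=\{1,\dots,N\}$ with $N\ge2$, and $J=\lceil\log_2N\rceil$. We write $\preceq$ for the positive semidefinite order and $\|\cdot\|$ for the Euclidean norm. The Thompson distance $d(A,B)$ between positive definite matrices is the least $\delta$ such that $e^{-\delta}A\preceq B\preceq e^{\delta}A$. It is taken to be infinite if either matrix is singular. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

## 2. Problem Formulation

### 2.1. System Model and Preliminaries

At the start of slot $t=0,1,\dots$, agent $n$ observes
$$\mathbf y_n(t)=H_n\theta^*+\zeta_n(t),\qquad \theta^*\in\mathbb R^M .$$
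It knows $H_n$, but not the covariance $R_n\succ0$ of its noise, nor the models of the other agents. Put
$$\Sigma_c=\sum_{n}H_n^{\top}R_n^{-1}H_n,\qquad \kappa=\max_n\mathbb E\big\|R_n^{-1/2}\zeta_n(t)\big\|^4\ge1 .$$
After $t$ slots, the best linear unbiased centralized estimator has covariance $\Sigma_c^{-1}/t$. For $m$-dimensional Gaussian observations, $\kappa=m(m+2)$.

In each slot an agent may broadcast one packet. Agent $n$ hears agent $l$ if the link $(l,n)$ is active, which has probability $p_{ln}$. Agents may toss private coins. The estimate $\mathbf x_n(t)$ is formed after slot $t-1$.

We say that $l$ *reaches* $n$ during a set of consecutive slots if $l=n$, or if some path from $l$ to $n$ has its links active in strictly increasing slots of that set. The **flooding time** $T$ is the least integer such that, for every pair $(l,n)$, agent $l$ reaches $n$ within $T$ slots with probability at least $1/2$. The probability of failing to do so within $jT$ slots is then at most $2^{-j}$. In all our constructions, $T$ and $\kappa$ may be replaced by upper bounds.

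### 2.2. Flooding-Based Linear Estimator: Algorithm $\mathcal{FLE}$

An **aggregation protocol** is a procedure of fixed duration in which each agent $n$ starts with an element $\mathbf v_n$ of a real vector space, and agent 1 ends with $\sum_nZ_n\mathbf v_n$. A packet holds one element of the space and at most three agent indices. The coefficients $Z_n$ depend only on the links and coins of the run. The protocol has *failure probability* $\eta$ if these links and coins determine an event $\mathcal G$ such that
$$\mathbb P(\mathcal G)\ge1-\eta,\qquad \tfrac14\le Z_n\le4\ \text{ on }\mathcal G,\qquad \mathbb E[Z_n\mid\mathcal G]=1\quad\text{for all }n. \tag{2.1}$$

Fix a horizon $t_{\max}$ and $\eta\in(0,1/2]$, and let $\ell=\lceil\log_2(Nt_{\max}/\eta)\rceil$. We use the protocol of Theorem 3.1 below with failure probability $\eta/(20t_{\max})$. A *period* consists of $\tau_0=\lceil C(T\ell^{13}+\kappa)\rceil$ slots, enough for one run. An *epoch* consists of $\ell+3$ periods and has length $\tau=(\ell+3)\tau_0$. Epochs, and periods within an epoch, are numbered from zero. A *block* is a dyadic set of epochs
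$$I=\{i2^j,\dots,(i+1)2^j-1\},\qquad i\ge1,\ j\ge0 .$$

**Gain update.** From the $|I|\tau$ observations preceding block $I$, agent $n$ computes the covariance estimate $\widehat R_{n,I}$ of Lemma 4.3, with $8(\ell+3)$ groups.

**Estimate update.** Let $\overline{\mathbf y}_{n,I}$ be the mean observation of agent $n$ over $I$, and let
$$\mathbf v_{n,I}=\big(H_n^{\top}\widehat R_{n,I}^{-1}H_n,\ H_n^{\top}\widehat R_{n,I}^{-1}\overline{\mathbf y}_{n,I}\big).$$
These inputs are aggregated in period $j$ of each of the $2^j$ epochs following $I$. No two blocks compete for a period. Agent 1 averages the $2^j$ outputs to obtain $(G_I,\mathbf g_I)$, and sets $\widehat\theta_I=G_I^{-1}\mathbf g_I$, or zero if $G_I$ is singular.

After $k\ge3$ epochs, the finished blocks are those with $(i+2)2^j\le k$. The maximal ones form a partition $\mathcal W_k$ of $\{1,\dots,k-2\}$. In period $\ell$ of epoch $k$, agent 1 floods
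$$\widehat\theta^{(k)}=\frac1{k-2}\sum_{I\in\mathcal W_k}|I|\,\widehat\theta_I . \tag{2.2}$$
Every agent that receives it uses it as $\mathbf x_n(t)$ for $(k+1)\tau\le t<(k+2)\tau$. The last two periods of an epoch are needed only for Theorem 3.4.

We make the following assumptions.

**(A.1)** *The matrix $\Sigma_c$ is invertible.*

**(A.2)** *Link states are i.i.d. over time and independent across unordered pairs of agents, and $T<\infty$.*

**(A.3)** *The noise is i.i.d. over time, has mean zero, is uncorrelated across agents, and is independent of the links and coins.*

**(A.4)** *$\kappa<\infty$.*

**Remark 2.1.** The probabilities $p_{ln}$ are arbitrary, and the two directions of a pair may be dependent. Thus (A.2) covers directed and undirected erasure networks. With short slots, it also covers gossip driven by independent Poisson clocks. For undirected networks, $T<\infty$ is the mean connectivity condition of [1]. Our assumptions are stronger than those of [1] in requiring independence across pairs and a fourth moment.

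**Example 2.1.** Place the agents on a line, with undirected links and $p_{ln}=|l-n|^{-3/2}$. The middle cut has total probability $O(\sqrt N)$, so the mean Laplacian has spectral gap $O(N^{-1/2})$. Every fixed route between the two ends has mean delay at least $N-1$. However, a flood stochastically dominates breadth-first search in a single realization of the graph, whose diameter is polylogarithmic with high probability [15]. Hence $T$ is polylogarithmic in $N$.

## 3. Main Results

The first result concerns the network alone. It says that approximate addition is nearly as fast as broadcasting.

**Theorem 3.1.** *Let (A.2) hold and let $\eta\in(0,1/2]$. There is an aggregation protocol with failure probability $\eta$ and duration at most $CT\lceil\log_2(N/\eta)\rceil^{13}$. It depends only on $\eta$ and the link probabilities.*

The second result is the finite-time efficiency of the estimator.

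**Theorem 3.2.** *Let (A.1)–(A.4) hold and put $D=C(T\ell^{16}+\kappa\ell^3)$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\eta$ such that the $\mathcal{FLE}$ estimates satisfy*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\big(\mathbf x_n(t)-\theta^*\big)\big(\mathbf x_n(t)-\theta^*\big)^{\top}\Big]\preceq\frac{1}{t-D}\,\Sigma_c^{-1} \tag{3.1}$$
*for every agent $n$ and every $t$ with $D<t\le t_{\max}$.*

The deficiency does not depend on $M$, on the matrices $H_n$, or on the signal-to-noise ratios. The horizon and $\eta$ enter only through $\ell$, so one may take $\eta=(4t_{\max})^{-2}$. For that choice the next theorem gives a matching converse on each individual network.

**Theorem 3.3.** *Let (A.1)–(A.3) hold with jointly Gaussian noise and $p_{ln}=p_{nl}$. Consider any algorithm, with unlimited messages and knowledge of everything except $\theta^*$. Let $t\ge T$ and $0\le D<t$. Suppose that, for every $\theta^*$ and $n$, inequality (3.1) holds with some event of probability at least $1-(4t)^{-2}$. Then $D\ge(T-10)/8$.*

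For Gaussian sensors of bounded dimension on an undirected network, the optimal deficiency is therefore the flooding time up to logarithmic factors, whether or not messages are short. Finally, the link probabilities can also be learned.

**Theorem 3.4.** *Let (A.1)–(A.4) hold. Suppose the agents know $N$, their own indices, and the bounds $T$ and $\kappa$, but not the link probabilities. A modification of $\mathcal{FLE}$ with the same packet size satisfies the conclusion of Theorem 3.2 for $N^6D^3\le t\le t_{\max}$.*

## 4. Some Concentration Results

The results of this section do not refer to the algorithm. Their proofs are in Appendix A.

Let $U\subseteq W\subseteq V$. The *flood on $W$ with relays $U$* is the following Markov chain on subsets of $W$. From state $S$, each $v\in W\setminus S$ joins independently with probability $1-\prod_{u\in S\cap U}(1-p_{uv})$. We denote its transition operator by $P$, so that $P^rf(S)$ is the mean of $f$ after $r$ steps from $S$. A *flood on $U$* has $W=U$. *Thinning at rate $\rho$* keeps each element independently with probability $\rho$, and its operator is $\Theta_\rho$.

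A *reward* is a nondecreasing submodular set function $f$ with $f(\emptyset)=0$. We write $f(u)=f(\{u\})$ and $|f|=\max_uf(u)$.

Both a flood step and a thinning replace $S$ by $\bigcup_{u\in S}\Gamma(u)$, for random sets $\Gamma(u)$. Hence $P$ and $\Theta_\rho$ map rewards to rewards. Also $Pf\ge f$, and subadditivity gives
$$\Theta_{\rho/2}f\ge\tfrac12\Theta_\rho f,\qquad \Theta_\rho f\le\rho N|f| . \tag{4.1}$$

We quote the inequality for self-bounding functions [12], which applies to rewards by [13].

**Lemma 4.1.** *Let $f$ be a reward with $|f|\le1$, and let $S$ be a random set with independent memberships. For $\lambda\ge0$,*
$$\mathbb Ee^{\lambda f(S)}\le\exp\big((e^\lambda-1)\mathbb Ef(S)\big).$$

The next lemma is the main probabilistic tool. It bounds the upper tail of a flood by the mean of a slightly longer flood.

**Lemma 4.2.** *Let $f$ be a reward and let $r,d\ge0$ be integers with $|P^{r+d}f|\le1$. If $0\le\lambda\le\frac14$ and $4\lambda r\le d+1$, then*
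$$P^re^{\lambda f}\le\exp\big(2\lambda P^{r+d}f\big).$$

The remaining two lemmas are standard. The first is a median-of-means construction in the style of [16], and the second is a form of the Kantorovich inequality.

**Lemma 4.3.** *Let $g,m\ge1$ be integers. From at least $256\kappa gm$ observations of agent $n$, divided into $g$ groups, one can compute $\widehat R\succ0$ such that $d(\widehat R,R_n)\le3/\sqrt m$ with probability at least $1-e^{-g/8}$.*

**Lemma 4.4.** *Let $H$ have full column rank, let $d(\Omega,R^{-1})\le\delta$, and put $K=(H^{\top}\Omega H)^{-1}H^{\top}\Omega$. Then $KRK^{\top}\preceq\cosh^2(\delta)\,(H^{\top}R^{-1}H)^{-1}$.*

We also use the Bernstein and Chernoff bounds [17] in the following forms.

- **(B1)** If $Y\ge0$ and $\mathbb Ee^{\lambda Y}\le2$, the average of $Q$ independent copies deviates from $\mathbb EY$ by more than $x\le1/\lambda$ with probability at most $2e^{-cQ\lambda^2x^2}$.
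- **(B2)** If $S$ is a sum of independent nonnegative terms, each constant or bounded by $b$, then $\mathbb P(|S-\mathbb ES|>\gamma\mathbb ES)\le2e^{-c\gamma^2\mathbb ES/b}$ for $0<\gamma\le1$. Moreover, $\mathbb P(S>3m)\le e^{-m/b}$ whenever $m\ge\mathbb ES$.

## 5. Delivery and Congestion Properties

Assume (A.2) throughout this section, and put
$$h^*=2(J+1)T,\qquad\lambda^*=\frac1{128(J+1)} .$$
A *price vector* is an element $\pi\in[0,1]^V$ with $\pi_1=1$. It defines the reward $\pi(S)=\sum_{u\in S}\pi_u$. Prices have two roles. A message pays for the agents it occupies, and an expensive agent is likely to be chosen to hold the next partial sum. Each source will therefore deliver its message to agents whose total price is close to one, within logarithmic factors.

A **burst** from $u$ with parameters $(U,s,\rho)$, where $u\in U$, has three stages:

1. Flood on $U$ from $\{u\}$ for $s+1$ steps.
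2. Thin the result at rate $\rho$.
3. Flood on $U$ from the remaining set for $s$ steps.

The final set is the *audience*. The *carriers* are the audience together with the agents informed in the first $s$ steps of stage 1. Only carriers transmit. We also allow the *trivial burst*, in which nobody transmits and both sets equal $\{u\}$.

A **plan** for a source $a$ specifies a set $B\subseteq V$ and a burst from each of its members. If $a\in B$, the plan launches the burst from $a$. Otherwise it also specifies a **search** $(U',r,\rho)$, with $a\in U'\subseteq V\setminus B$. The search floods from $a$ on $U'\cup B$ with relays $U'$ for $r$ steps, and thins the informed members of $B$ at rate $\rho$. Each remaining member launches its burst, and these bursts evolve independently.

We allow only $r\le h^*$, $s<h^*$, and thinning rates in $\{1,\frac12,\dots,2^{-J}\}$. Thus there are finitely many plans, and each fits in $3h^*$ steps. For one execution of a plan, let

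- $X$ be the number of bursts launched;
- $n_u$ be the number of audiences containing $u$, and $Y=\sum_u\pi_un_u$;
- $c_u$ be the number of bursts that $u$ carries, plus one if $u$ is an informed relay of the search.

Then $n_u\le X$ and $c_u\le1+X$. The plan is **admissible for $\pi$** if the relays of its search and of its nontrivial bursts all have price at most $1/2$, and
$$\mathbb E\sum_u\pi_uc_u\le3,\qquad \mathbb EY\ge\frac1{8(J+1)},\qquad \mathbb Ee^{\lambda^*Y}\le2,\qquad \mathbb Ee^{\lambda^*X}\le e^{4\lambda^*}. \tag{5.1}$$

**Lemma 5.1.** *For every price vector, every source has an admissible plan.*

The proof rests on two propositions, proved in Appendix B. The first says that if some flood in a region becomes too expensive, then some agent of that region has a burst of the right size.

**Proposition 5.2.** *Let $P$ be the operator of the flood on $U$, and suppose $|P^{h^*}\pi|>1$. Then some $u\in U$ has a burst $(U,s,\rho)$ whose audience $\mathcal A$ and carriers $\mathcal K$ satisfy*
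$$\mathbb E\pi(\mathcal A)\ge\tfrac12,\qquad\mathbb E\pi(\mathcal K)\le2,\qquad\mathbb Ee^{\lambda\pi(\mathcal A)}\le e^{8\lambda}\quad\text{for }0\le\lambda\le\tfrac1{32J}. \tag{5.2}$$

The second says that a source can reach a target set with a controlled number of copies.

**Proposition 5.3.** *Let $1\in B$ and $a\notin B$. There is a search from $a$ with*
$$\frac1{4(J+1)}\le\mathbb EX\le1,\qquad\mathbb Ee^{\lambda X}\le e^{4\lambda}\quad\text{for }0\le\lambda\le\frac1{16(J+1)}. \tag{5.3}$$

*Proof of Lemma 5.1.* Start with $U=\{u:\pi_u\le1/2\}$. For each agent outside $U$, including agent 1, the trivial burst satisfies (5.2). While the hypothesis of Proposition 5.2 holds, record the burst it provides and delete the origin of that burst from $U$. When this process stops, put $B=V\setminus U$. Every member of $B$ now has a burst satisfying (5.2). Moreover, a flood on $U$ from any one agent has mean price at most one after $h^*$ steps.

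If $a\notin B$, use the search of Proposition 5.3. Its relays lie in $U$, so its informed relays have mean total price at most one. If $a\in B$, then $X=1$, which also satisfies (5.3). Conditioning on the search gives
$$\mathbb E\sum_u\pi_uc_u\le1+2\,\mathbb EX\le3,\qquad \mathbb EY\ge\tfrac12\mathbb EX,\qquad \mathbb Ee^{\lambda^*Y}\le\mathbb Ee^{8\lambda^*X}\le e^{32\lambda^*}<2 .$$
Together with (5.3), these inequalities prove (5.1). ∎

We next choose the prices so that all sources can execute their plans together.

**Lemma 5.4.** *Let $A\subseteq V\setminus\{1\}$ and $K_0>0$. There are a price vector $\pi$ and, for each $a\in A$, a distribution $\mu_a$ on plans for $a$ admissible for $\pi$, with the following properties. First,*
$$\sum_{u\ne1}\pi_u\le\frac{3|A|}{K_0}. \tag{5.4}$$
*Second, the mean load $\Gamma_u(\mu)=\sum_{a\in A}\mathbb E_{\mu_a}c_u$ is at most $K_0$ at every agent that can transmit.*

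*Proof.* Consider the compact convex set of pairs $(\pi,\mu)$, where $\pi$ is a price vector and each $\mu_a$ is any distribution on plans for $a$. Map $(\pi,\mu)$ to the set of pairs $(\pi',\mu')$ such that

- $\pi'$ maximizes $\sum_u\pi'_u(\Gamma_u(\mu)-K_0)$ over price vectors, and
- each $\mu'_a$ is supported on plans admissible for $\pi$.

This set is convex, and it is nonempty by Lemma 5.1. The correspondence has a closed graph, because there are finitely many plans and admissibility of a given plan is a closed condition on $\pi$. Kakutani's theorem [18] gives a fixed point.

At the fixed point, for $u\ne1$, $\pi_u>0$ implies $\Gamma_u\ge K_0$, and $\pi_u<1$ implies $\Gamma_u\le K_0$. Transmitting agents have price at most $1/2$, so the load bound follows. Finally, by (5.1),
$$K_0\sum_{u\ne1}\pi_u\le\sum_u\pi_u\Gamma_u\le3|A|. \qquad∎$$

## 6. Proofs of Main Results

### Proof of Theorem 3.1

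In this proof, $\ell=\lceil\log_2(N/\eta)\rceil\ge J+1$. Put
$$\gamma=\frac1{4(\ell+1)},\qquad Q=C_1\ell^7,\qquad b=C_2\ell^2,\qquad\Lambda=C_3\ell^4,\qquad K_0=6\Lambda,$$
where $C_1,C_2,C_3$ are large absolute integers, chosen in that order.

*Step 1: the protocol.* There are $\ell+1$ levels. At the start of a level, each member $a$ of a set $A\subseteq V\setminus\{1\}$ holds a vector $\mathbf w_a$, and agent 1 holds a running total. Initially $A=V\setminus\{1\}$, $\mathbf w_a=\mathbf v_a$, and the total is $\mathbf v_1$.

Apply Lemma 5.4 to $A$, and let $m_a=\mathbb E_{\mu_a}Y\ge1/(8\ell)$. Make each agent $u$ a *collector* independently with probability $q_u=\min(1,\Lambda\pi_u)$. Agent 1 is always a collector.

The level consists of $Q$ rounds. In each round, every $a\in A$ executes an independent plan drawn from $\mu_a$, with $\mathbf w_a$ as its message. For each burst of $a$ whose audience contains a collector $u$, that collector adds
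$$\frac{\pi_u}{q_uQm_a}\,\mathbf w_a$$
to a register that was zero at the start of the level. Agent 1 adds to its running total instead. The other collectors, with their registers, form the set $A'$ for the next level. The output is the final total.

*Step 2: sharing the links.* Each step of the plans is given $3K_0$ pairs of slots. An agent assigns a different pair to each packet that it must send in that step, discards any excess packets, and broadcasts each packet in both slots of its pair. A receiver listens to smaller indices in the first slot and to larger indices in the second. The packet names its sender, its source and, if it belongs to a burst, the origin of that burst.

In each slot, at most one direction of each pair of agents is examined. Therefore, given the past, distinct triples (packet, sender, receiver) use independent link variables with the correct probabilities.

Define an *ideal* process by giving the excess packets fresh independent link variables. In the ideal process, all searches and bursts evolve independently, as in Section 5. The actual process coincides with it unless some agent has more than $3K_0$ packets to send in one step. It suffices to analyze the ideal process.

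The total duration is at most
$$(\ell+1)\cdot Q\cdot3h^*\cdot6K_0\le CT\ell^{13}.$$

*Step 3: congestion.* Condition on $A$. By (5.1), one execution has $1+X>b$ with probability at most $e^{-\lambda^*(b-5)}$. Fix a round and an agent $u$ that can transmit. The variables $\min(c_u,b)$ belonging to different sources are independent, and their sum has mean at most $K_0$. By (B2), this sum exceeds $3K_0$ with probability at most $e^{-K_0/b}$. Outside these two kinds of events, no packet is discarded.

*Step 4: delivered weight.* Fix $a\in A$. Let $X_i$ and $Y_i$ be its variables in round $i$, and let $\overline n_u$ be the sum of $n_u$ over the rounds. By (5.1) and (B1),
$$\sum_iX_i\le5Q\qquad\text{and}\qquad\Big|\frac1{Qm_a}\sum_iY_i-1\Big|\le\gamma, \tag{6.1}$$
except with probability at most $e^{-\lambda^*Q}+2e^{-cQ/\ell^6}$.

The total coefficient with which $\mathbf w_a$ is collected is
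$$S_a=\sum_{u\text{ collector}}\frac{\pi_u\overline n_u}{q_uQm_a}.$$
The collectors are independent of the executions. Given executions satisfying (6.1), $S_a$ is a sum of independent terms with total mean $\sum_iY_i/(Qm_a)$. Terms with $q_u=1$ are constant. The others are at most $40\ell/\Lambda$, since $\overline n_u\le5Q$. By (B2),
$$(1-\gamma)^2\le S_a\le(1+\gamma)^2, \tag{6.2}$$
except with probability at most $2e^{-c\Lambda/\ell^3}$.

*Step 5: combining the levels.* Over all levels, Steps 3 and 4 involve at most $CNQ\ell$ exceptional events. Since $N/\eta\le2^\ell$, the constants can be chosen so that their total probability is at most $\eta/2$.

By (5.4), $\mathbb E[\,|A'|\mid A]\le3\Lambda|A|/K_0=|A|/2$. After $\ell+1$ levels the set is therefore empty, except with probability at most $N2^{-\ell-1}\le\eta/2$.

Outside all these events, each level applies a nonnegative matrix whose column sums satisfy (6.2), and only agent 1 holds a vector at the end. Every output coefficient then lies between $(1-\gamma)^{2(\ell+1)}\ge1/2$ and $(1+\gamma)^{2(\ell+1)}\le2$.

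The choices of plans and collectors do not depend on the links, the thinning coins or the inputs. We may thus fix them in advance so that the event
$$\mathcal G=\{1/2\le Z_n\le2\text{ for all }n\}$$
still has probability at least $1-\eta$. Finally, let agent $n$ divide its input by $\mathbb E[Z_n\mid\mathcal G]\in[1/2,2]$. The resulting coefficients satisfy (2.1). ∎

### Proof of Theorem 3.2

Let $\overline Z_{n,I}$ be the average coefficient of agent $n$ over the $|I|$ runs for block $I$. Conditionally on the success of these runs, it is an average of independent variables in $[1/4,4]$ with mean one. Hoeffding's inequality gives
$$|\log\overline Z_{n,I}|\le C\min\big(1,\sqrt{\ell/|I|}\big), \tag{6.3}$$
except with probability at most $2^{-\ell}/20$. By Lemma 4.3, with the same exceptional probability,
$$d(\widehat R_{n,I},R_n)\le3/\sqrt{|I|}. \tag{6.4}$$

Let $\mathcal E_I$ be the event that (6.3) and (6.4) hold for all $n$. Let $\mathcal E$ be the event that, up to the horizon, all runs succeed, all the events $\mathcal E_I$ hold for finished blocks, and every flooded estimate reaches every agent. A flood lasting one period misses some agent with probability at most $N2^{-\lfloor\tau_0/T\rfloor}\le\eta/(20t_{\max})$. There are at most $t_{\max}$ periods and $2t_{\max}$ blocks, so $\mathbb P(\mathcal E)\ge1-\eta$.

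Stack the matrices $H_n$ into $H$, and let
$$R=\operatorname{diag}(R_n),\qquad\Omega_I=\operatorname{diag}\big(\overline Z_{n,I}\widehat R_{n,I}^{-1}\big).$$
Both components of $\mathbf v_{n,I}$ receive the same coefficient. Hence, on $\mathcal E_I$,
$$\widehat\theta_I-\theta^*=K_I\overline\zeta_I,\qquad K_I=(H^{\top}\Omega_IH)^{-1}H^{\top}\Omega_I,$$
where $\overline\zeta_I$ is the mean noise over the block. On the same event, $d(\Omega_I,R^{-1})\le C\min(1,\sqrt{\ell/|I|})$.

Put $\xi_I=\mathbf 1_{\mathcal E_I}K_I\overline\zeta_I$. The matrix $\mathbf 1_{\mathcal E_I}K_I$ depends only on the links, the coins, and the noise preceding $I$. It is therefore independent of $\overline\zeta_I$, and the vectors $\xi_I$ of disjoint blocks are uncorrelated with mean zero. Lemma 4.4 gives
$$\mathbb E\,\xi_I\xi_I^{\top}\preceq\frac{1+C\ell/|I|}{|I|\tau}\,\Sigma_c^{-1}.$$

A block of $\mathcal W_k$ either has $i=1$ or has an unfinished parent. In the second case,
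$$(i+2)2^j\le k<(i+4)2^j. \tag{6.5}$$
Thus $\mathcal W_k$ contains at most three blocks of each size, and at most $3\ell$ blocks in all.

Given $t$, let $k=\lfloor t/\tau\rfloor-1$ and $t'=(k-2)\tau>t-4\tau$. On $\mathcal E$, the estimation error equals $\sum_{I\in\mathcal W_k}|I|\xi_I/(k-2)$. The left side of (3.1) is consequently at most
$$\frac{\sum_{I\in\mathcal W_k}(|I|+C\ell)}{(k-2)^2\tau}\,\Sigma_c^{-1}\preceq\frac1{t'}\Big(1+\frac{C\ell^2\tau}{t'}\Big)\Sigma_c^{-1}\preceq\frac{\Sigma_c^{-1}}{t-4\tau-C\ell^2\tau},$$
whenever the last denominator is positive. Since $\tau\le C(T\ell^{14}+\kappa\ell)$, the theorem follows. ∎

### Proof of Theorem 3.3

Let $h=\lfloor(T-1)/2\rfloor$. By the minimality of $T$, there are agents $n_1,n_2$ such that $n_1$ reaches $n_2$ within $2h$ slots with probability less than $1/2$.

For an agent $l$, let $q_i$ be the probability that $l$ reaches $n_i$ within $h$ slots. By symmetry and time reversal, $q_1$ is also the probability that $n_1$ reaches $l$ within $h$ slots. Concatenating paths gives $q_1q_2<1/2$, and so $q_1+q_2<3/2$.

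Choose $\mathbf c$ with $\mathbf c^{\top}\Sigma_c^{-1}\mathbf c=1$. Put $\phi=\Sigma_c^{-1}\mathbf c$ and $w_l=\phi^{\top}H_l^{\top}R_l^{-1}H_l\phi$, so that $\sum_lw_l=1$. Let $\chi_{ln}$ indicate that $l$ does not reach $n$ during the last $h$ slots before time $t$, and define
$$\nu_n=t-h\sum_lw_l\chi_{ln}\ge t/2 .$$
By the preceding paragraph, some $n\in\{n_1,n_2\}$ has $\mathbb E\nu_n\le t-h/4$.

Given the links and any auxiliary randomness, $\mathbf x_n(t)$ depends on at most the first $t-h\chi_{ln}$ observations of each agent $l$. These observations have information matrix
$$F=\sum_l(t-h\chi_{ln})H_l^{\top}R_l^{-1}H_l .$$
Since $\mathbf c^{\top}\phi=1$ and $\phi^{\top}F\phi=\nu_n$, the Cauchy–Schwarz inequality gives $\mathbf c^{\top}F^{-1}\mathbf c\ge1/\nu_n$.

Let $e=\mathbf c^{\top}(\mathbf x_n(t)-\theta^*)$. Under a Gaussian prior, the posterior is Gaussian, and its mean minimizes the posterior expectation of $\min(e^2,8)$. Let the prior variance tend to infinity, and let $\xi$ be an independent standard normal variable. Using $\min(x,8)\ge x-x^2/32$ and Jensen's inequality, we obtain
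$$\sup_{\theta^*}\mathbb E\min(e^2,8)\ge\mathbb E\min(\xi^2/\nu_n,8)\ge\frac1{t-h/4}-\frac3{8t^2}.$$
By hypothesis, the left side is at most $1/(t-D)+1/(2t^2)$. If $D<h/4$, it follows that
$$\frac{h/4-D}{t^2}\le\frac1{t-h/4}-\frac1{t-D}\le\frac1{t^2}.$$
In every case, $D\ge h/4-1\ge(T-10)/8$. ∎

### Proof of Theorem 3.4

Use $2T$ in place of $T$ when defining the periods. We make two changes to the algorithm.

First, some blocks are summed exactly, by letting the agents flood their inputs one at a time. A block with $|I|\ge N$ has enough periods of its own for this. The at most $\ell$ blocks with $i=1$ and $|I|<N$ use period $\ell+1$ of the $N\ell$ epochs following epoch $2N$. These floods need no link probabilities, and they give coefficients equal to one. By (6.5), every other block of $\mathcal W_k$ has $|I|<N$ and starts after epoch $k-4N$.

Second, the agents estimate the link probabilities. Let $\gamma=1/(8N^3\tau)$. In period $\ell+2$ of each of the first $\lceil C\ell/\gamma^2\rceil$ epochs, every agent broadcasts its index once. By Hoeffding's inequality, all the observed link frequencies $\overline p_{ln}$ are within $\gamma/2$ of $p_{ln}$, except with probability at most $\eta/20$. The frequencies are flooded during the next $N^2$ epochs. All agents then select the same aggregation protocol, designed for independent directed links with probabilities
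$$\widehat p_{ln}=\frac{\overline p_{ln}+\gamma/2}{1+\gamma}.$$

We have $p_{ln}\le(1+\gamma)\widehat p_{ln}$ and $1-p_{ln}\le(1+\gamma)(1-\widehat p_{ln})$. For any set of at most $N^2\tau$ independent link variables, the true law therefore has density at most $e^{1/(8N)}$ with respect to the fitted law. This has three consequences.

1. The fitted network has flooding time at most $2T$, because $\frac34e^{-1/(8N)}>\frac12$.
2. The true failure probability of a run is at most twice its design value.
3. The two laws of a run are within $1/(8N)$ in total variation, so $|\mathbb E[Z_n\mid\mathcal G]-1|\le C/N$ under the true law.

The protocol is used only for blocks with $|I|<N$, so this bias is absorbed in (6.3). For $t\ge N^6D^3$, the initial exact sums are complete, and every block of $\mathcal W_k$ that uses the protocol starts after the protocol has been selected. The proof of Theorem 3.2 now applies, and the exceptional probabilities still sum to less than $\eta$. ∎

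## 7. Conclusion

On a random network with independent links, short messages suffice to reach centralized efficiency on the time scale of a single flood, up to logarithmic factors and the cost of learning the local noise. For undirected networks with Gaussian noise, no algorithm can be faster by more than these factors. The dependence on the spectral gap is thus a property of averaging algorithms and is not imposed by the estimation problem.

The result identifies a limit and is not yet a practical design. The logarithmic exponent is large, and the prices come from a fixed point for which we give no efficient algorithm. We also leave open whether the bound holds under the arbitrary spatial correlation of links allowed in [1], and whether the initial learning period in Theorem 3.4 can be shortened to nearly $T$.

## Appendix A. Proofs in Section 4

*Proof of Lemma 4.2.* The case $r=0$ follows from $f\le P^df$. Otherwise, let $w=(d+1)/2$ and $\varepsilon=w/r$, so that $2\lambda\le\varepsilon$. For $0\le k\le r$, define the reward
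$$f_k=\frac1w\int_0^{w+\varepsilon k}P^{k+\lfloor x\rfloor}f\,dx .$$
Since $w+\varepsilon k\le d+1$, we have $f\le f_0$ and $f_k\le2P^{r+d}f$. In particular, $|f_k|\le2$.

Fix $k<r$ and put $z=w+\varepsilon k$. The differences $P^{i+1}f-P^if$ are nonnegative and telescope, so
$$Pf_k-f_k\le\frac1wP^{k+1+\lfloor z\rfloor}f .$$
On the other hand,
$$f_{k+1}-Pf_k=\frac1w\int_z^{z+\varepsilon}P^{k+1+\lfloor x\rfloor}f\,dx\ge\frac\varepsilon wP^{k+1+\lfloor z\rfloor}f .$$
Combining the two gives
$$Pf_k+\varepsilon(Pf_k-f_k)\le f_{k+1}. \tag{A.1}$$

From a state $S$, new agents join independently. Apply Lemma 4.1 with parameter $2\lambda$ to the reward $S'\mapsto\frac12(f_k(S\cup S')-f_k(S))$. Using $e^{2\lambda}-1\le2\lambda+4\lambda^2$ and then (A.1), we get
$$Pe^{\lambda f_k}\le\exp\big(\lambda Pf_k+2\lambda^2(Pf_k-f_k)\big)\le e^{\lambda f_{k+1}} .$$
Iteration yields $P^re^{\lambda f}\le e^{\lambda f_r}\le\exp(2\lambda P^{r+d}f)$. ∎

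*Proof of Lemma 4.3.* Take differences of disjoint pairs of observations and divide them by $\sqrt2$. This gives independent vectors $\mathbf z$ with mean zero, covariance $R_n$, and $\mathbb E\|R_n^{-1/2}\mathbf z\|^4\le4\kappa$. Form $g$ groups of equal size $q\ge64\kappa m$, and let $S_i$ be the average of $\mathbf z\mathbf z^{\top}$ over group $i$.

The squared Frobenius norm of $R_n^{-1/2}S_iR_n^{-1/2}-I$ has mean at most $4\kappa/q$. With probability at least $3/4$, this norm is at most $1/(2\sqrt m)$, and then $d(S_i,R_n)\le1/\sqrt m$. By Hoeffding's inequality, more than half of the groups have this property, except with probability at most $e^{-g/8}$.

Let $\widehat R$ be the matrix $S_i$ at the center of the smallest $d$-ball containing more than half of the group matrices. Use the identity if no such ball has finite radius. On the event just described, the radius is at most $2/\sqrt m$, and the ball contains a matrix within $1/\sqrt m$ of $R_n$. The triangle inequality completes the proof. ∎

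*Proof of Lemma 4.4.* By a change of coordinates, assume $R=I$. Put $\omega=\cosh\delta$, $G=H^{\top}\Omega H$ and $F=H^{\top}H$. The eigenvalues of $\Omega$ lie in $[e^{-\delta},e^\delta]$, so $\Omega^2\preceq2\omega\Omega-I$. Hence
$$KK^{\top}\preceq2\omega G^{-1}-G^{-1}FG^{-1}=\omega^2F^{-1}-(G^{-1}-\omega F^{-1})F(G^{-1}-\omega F^{-1})\preceq\omega^2F^{-1}. \qquad∎$$

## Appendix B. Proofs in Section 5

*Proof of Proposition 5.2.* Let $r$ be the largest integer with $|P^r\pi|\le1$. Then $0\le r<h^*$. Put
$$d=\big\lfloor\lfloor r/2\rfloor/J\big\rfloor,\qquad s_j=\lceil r/2\rceil+jd\quad(0\le j\le J).$$
Then $s_J\le r$ and $d+1\ge(r+1)/(2J)$.

As a function of the starting set, the mean audience price of a burst is
$$F_{s,\rho}=P^{s+1}\Theta_\rho P^s\pi .$$
Since $2s_0+1>r$, we have $|F_{s_0,1}|>1$. By (4.1), $|F_{s_J,2^{-J}}|\le1$. There is therefore an index $j<J$ with
$$|F_{s_j,2^{-j}}|>1\ge|F_{s_j+d,\,2^{-j-1}}| .$$
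Take $s=s_j$ and $\rho=2^{-j-1}$, and let $u$ attain the maximum on the left. By (4.1) and monotonicity in $s$,
$$\tfrac12<F_{s,\rho}(u)\le1 .$$
The carriers have mean price at most $P^s\pi(u)+F_{s,\rho}(u)\le2$.

For the exponential moment, let $g=P^{s+d}\pi$. We have $|g|\le1$, and also $|P^{s+1+d}\Theta_\rho g|=|F_{s+d,\rho}|\le1$. If $\lambda\le1/(32J)$, then $16\lambda(s+1)\le d+1$. Apply Lemma 4.2 to the last stage of the burst, Lemma 4.1 to the thinning, and Lemma 4.2 to the first stage. This gives
$$P^se^{\lambda\pi}\le e^{2\lambda g},\qquad \Theta_\rho e^{2\lambda g}\le e^{4\lambda\Theta_\rho g},\qquad P^{s+1}e^{4\lambda\Theta_\rho g}\le e^{8\lambda F_{s+d,\rho}} .$$
Composing these inequalities and evaluating at $\{u\}$ completes the proof of (5.2). ∎

*Proof of Proposition 5.3.* Let $f(S)$ be the number of elements of $S\cap B$, and put
$$m_j=2^{J-j},\qquad h_j=2(J+1-j)T .$$
We discard relays in stages, beginning with those that reach the most targets. Let $U_0=V\setminus B$, and let $P_j$ be the operator of the flood on $U_j\cup B$ with relays $U_j$. For $j<J$, define
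$$B_j=\{u\in U_j:P_j^{h_{j+1}}f(u)>m_j/2\},\qquad U_{j+1}=U_j\setminus B_j ,$$
and set $B_J=B$. For $0\le j\le J$, we claim that
$$|P_j^{h_j}f|\le m_j,\qquad P_j^{h_{j+1}}f(u)>m_j/2\quad\text{for }u\in B_j. \tag{B.1}$$
The first bound holds for $j=0$ because $f\le N$. For $j\ge1$, it follows from the definition of $U_j$, since removing relays can only shrink a flood and members of $B$ have value one. The second bound holds by definition for $j<J$, and it reads $1>1/2$ for $j=J$.

With probability at least $1/2$, agent $a$ reaches agent 1 within $T$ slots. Cut such a path at its first visit to $B$, and let $j$ be the least index for which the resulting path meets $B_j$. All vertices of the path except the last then lie in $U_j$. Hence there is a deterministic index $j$ such that $a\in U_j$ and the flood $P_j$ from $a$ meets $B_j$ within $T$ steps with probability at least $1/(2(J+1))$.

Choose $U'=U_j$, $r=h_{j+1}+T$ and $\rho=1/m_j$. By the Markov property and (B.1),
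$$\frac1{4(J+1)}\le\mathbb EX=\rho P_j^rf(a)\le1 .$$
Given the final informed set $S$, the thinning satisfies $\mathbb E[e^{\lambda X}\mid S]\le e^{2\lambda\rho f(S)}$. We now apply Lemma 4.2 to the reward $\rho f$, with $d=T$ and parameter $2\lambda$. Its hypotheses hold because $r+T=h_j$ and $8\lambda r\le T$. The conclusion is $\mathbb Ee^{\lambda X}\le e^{4\lambda}$. ∎
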